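\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\opt}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{A Short Proof of the Tight $3/2$ Bound for\\
Proportional Scheduling with Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the fair scheduling of indivisible jobs on unrelated machines, where
costs are additive and payments are allowed. Feldman, Garg, Narayan, and Ponitka
proved that a proportional mechanism can approximate the optimal makespan within
a factor of $3/2$, and that no smaller factor is possible with $m\ge2$ machines
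and at least $m$ jobs. We give simpler proofs of both statements. Like theirs,
our mechanism starts from an optimal schedule and pairs up the machines. In place
of their loop of swaps and merges, it assigns each bundle of jobs by comparing two
numbers. Proportionality follows because the smaller number is at most the first,
and the factor $3/2$ follows because it is at most their average. For the lower
bound, we give an instance whose analysis needs no induction.
\end{abstract}

\section{Introduction}

Suppose that $n$ indivisible jobs must be distributed among $m$ unrelated
machines, and that machine $i$ needs time $c_{i,j}$ to run job $j$. The load of a
machine is the total time of its jobs, and the \emph{makespan} of a schedule is
the largest load. A scheduler wants a small makespan. When the machines belong to
different agents, it may also have to treat them fairly, using payments to
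compensate for unequal work.

How much fairness costs depends on the notion chosen. Envy-freeness can force the
makespan up by a factor of $\Omega(\log m/\log\log m)$, as shown by Cohen,
Feldman, Fiat, Kaplan, and Olonetsky~\cite{CFFKO}. \emph{Proportionality} asks
only that each machine find its own outcome no worse than the average of all the
outcomes. For this notion, Feldman, Garg, Narayan, and Ponitka~\cite{FGNP} showed
that the worst-case factor is exactly $3/2$. Their Anti-Diagonal Mechanism
permutes the bundles of an optimal schedule and repairs the result by conditional
swaps and merges. The constant $3/2$ is built into the merge test, and the
analysis examines each state in which a machine can finish. This leads us to ask:

\begin{center}
Can the fairness guarantee and the factor $3/2$ both be read off from a single
assignment rule?
\end{center}

\subsection{Our Results}

We give such a rule, the Send-or-Keep Mechanism (Algorithm~\ref{alg:main}), and
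use it to reprove the main theorem of~\cite{FGNP}. Throughout, costs are
nonnegative and additive, and payments may have either sign, as in that paper.

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
For any numbers of machines and jobs, some proportional mechanism with payments
has makespan at most $\frac32\opt(c)$ on every instance
$c\in\mathbb{R}_{\ge0}^{m\times n}$.
\end{restatable}

The proof retains the algorithmic content of the original. Any given schedule can
be turned in polynomial time into a proportional one whose makespan is larger by a
factor of at most $3/2$ (Remark~\ref{rem:time}). We also shorten the proof of the
matching lower bound of~\cite{FGNP}.

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Let $n\ge m\ge2$ and $\epsilon>0$. There is an instance
$c\in\mathbb{R}_{\ge0}^{m\times n}$ on which every proportional mechanism with
payments has makespan greater than $(\frac32-\epsilon)\opt(c)$.
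\end{restatable}

These are Theorems~1 and~2 of~\cite{FGNP}, and our contribution lies in the
proofs, which rely on no outside result. We know of no earlier proof for general
$m$ besides the one in~\cite{FGNP}. Table~\ref{tab:compare} compares the two.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{Feldman et al.~\cite{FGNP}} & \textbf{This paper}\\ \hline
Pairing & cheapest anti-diagonal & cheapest pairing\\
Assignment & loop of swaps and merges, with a threshold
  & one comparison per bundle\\
Total cost & invariant of the loop & $\min\{u,v\}\le u$\\
Makespan & four final states, the last by contradiction
  & $\min\{u,v\}\le(u+v)/2$\\
Lower bound & triangular instance, induction on the jobs
  & one job blocks one machine\\ \hline
\end{tabular}
\caption{The steps of the original proofs and their counterparts here.}
\label{tab:compare}
\end{table}

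\subsection{Our Techniques}

A schedule admits proportional payments exactly when its total cost is at most the
expected cost of a uniformly random assignment~\cite{FGNP}. To reach this
benchmark, we pair up the machines of an optimal schedule so that exchanging
bundles within pairs is as cheap as possible. A machine may be its own partner.

Each machine now looks at two numbers: the cost $u$ of its bundle to its partner,
and the cost $v$ of running both bundles itself. It sends its bundle to the partner
if $u\le v$, and keeps it otherwise. No decision depends on any other, so there
are no intermediate schedules to follow. Every bundle ends up costing at most its
$u$, so the result is no more expensive than the full exchange, which meets the
benchmark. Every load is at most $\min\{u,v\}$ for some bundle. Since the pairing
is cheapest, $u+v$ is bounded by a sum of three loads of the original schedule.
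This explains the factor $3/2$, which appears nowhere in the mechanism.

\subsection{Related Works}

\paragraph{Proportional Scheduling.}
Our argument is a simplification of that of~\cite{FGNP} and keeps several of its
ideas: the characterization by total cost and its payments, the redistribution of
whole bundles within pairs, and the averaging over the $m$ anti-diagonals.
Inequality~\eqref{eq:pair} below, which we get from minimality, is the one that
their swap test provides. What we add is the extremal choice of the pairing, the
send-or-keep rule, and its analysis. Our lower-bound instance equals theirs for
$m=2$. For larger $m$ we duplicate its second machine and second job, whereas they
extend it to a triangular pattern.

\paragraph{Envy-Free Scheduling.}
Hartline, Ieong, Mu'alem, Schapira, and Zohar~\cite{HIMSZ} placed the best
envy-free approximation factor between $2-1/m$ and $(m+1)/2$; see also
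Mu'alem~\cite{Mualem}. Envy-freeness and proportionality coincide on two machines,
so the value $3/2$ for $m=2$ goes back to that work. Cohen et al.~\cite{CFFKO}
improved the upper bound to $O(\log m)$. They repeatedly match the bundles of an
optimal schedule to machines at minimum cost and set aside the overloaded ones.
Our first step is a minimum-cost rematching of this kind, restricted to exchanges
within pairs.

\paragraph{Fair Division With Payments.}
Paying each agent the difference between its burden and its proportional share is
a classical device. It is the first step of Knaster's procedure, described by
Steinhaus~\cite{Steinhaus}.

\section{Preliminaries}

We use the model of~\cite{FGNP} and write $[k]=\{1,\dots,k\}$.

\subsection{Job Scheduling}

An \emph{instance} is a matrix $c\in\mathbb{R}_{\ge0}^{m\times n}$. A set $S$ of
jobs costs machine $i$ the amount $c_i(S)=\sum_{j\in S}c_{i,j}$. An
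\emph{allocation} $A=(A_1,\dots,A_m)$ is a partition of $[n]$ into possibly empty
\emph{bundles}, one per machine. The \emph{load} of machine $i$ is $c_i(A_i)$. The
\emph{total cost} of $A$ is the sum of the loads, and its \emph{makespan} is their
maximum. We write $\opt(c)$ for the least makespan of any allocation.

\begin{definition}[Mechanism]
A \emph{mechanism} maps each instance to an allocation $A$ and a vector
$p\in\mathbb{R}^m$, where $p_i$ is the amount paid to machine $i$.
\end{definition}

\subsection{Fairness Notions}

Machine $i$ assigns disutility $c_i(A_j)-p_j$ to the outcome of machine $j$.

\begin{definition}[Proportionality]
The pair $(A,p)$ is \emph{proportional} if
\[
c_i(A_i)-p_i\le\frac1m\sum_{j\in[m]}\bigl(c_i(A_j)-p_j\bigr)
\qquad\text{for all } i\in[m].
\]
A mechanism is proportional if all of its outputs are.
\end{definition}

\section{Characterization of Proportional Allocations}

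Following~\cite{FGNP}, call an allocation \emph{mean-efficient} if its total cost
is at most
\[
\mu=\frac1m\sum_{i\in[m]}c_i([n]).
\]
The next lemma is Theorem~6 of~\cite{FGNP}. We include the proof to keep the paper
self-contained.

\begin{lemma}\label{lem:mean}
If $(A,p)$ is proportional, then $A$ is mean-efficient. Conversely, if $A$ is
mean-efficient, then the payments $p_i=c_i(A_i)-c_i([n])/m$ make it proportional.
\end{lemma}

\begin{proof}
Let $e_i=c_i(A_i)-c_i([n])/m$, so that mean efficiency reads $\sum_ie_i\le0$. Since
$\sum_jc_i(A_j)=c_i([n])$, proportionality reads $e_i\le p_i-\frac1m\sum_jp_j$ for
all $i$. Adding these inequalities gives $\sum_ie_i\le0$. Conversely, if
$\sum_ie_i\le0$, then $p=e$ satisfies them all.
\end{proof}

\section{Proportional Mechanisms}

\subsection{The Upper Bound}

A \emph{pairing} is a map $\sigma:[m]\to[m]$ with $\sigma(\sigma(j))=j$ for all
$j$; fixed points are allowed. Its \emph{weight} with respect to an allocation $B$
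is
\[
w(\sigma)=\sum_{j\in[m]}c_{\sigma(j)}(B_j).
\]

\begin{algorithm}[ht]
\caption{Send-or-Keep Mechanism}\label{alg:main}
\DontPrintSemicolon
\KwIn{an instance $c$ and an allocation $B$.}
Choose a pairing $\sigma$ of minimum weight.\;
For each $j\in[m]$, let $u_j=c_{\sigma(j)}(B_j)$ and
$v_j=c_j(B_j\cup B_{\sigma(j)})$. Machine $j$ \emph{sends} $B_j$ to $\sigma(j)$ if
$u_j\le v_j$, and \emph{keeps} it otherwise.\;
Return the resulting allocation $A$ with payments $p_i=c_i(A_i)-c_i([n])/m$.\;
\end{algorithm}

In Algorithm~\ref{alg:main}, a fixed point $j$ has $u_j=v_j$, so it sends its
bundle to itself.

\upperthm*

\begin{proof}
Run Algorithm~\ref{alg:main} on an allocation $B$ of makespan $M$. We show that the
output is proportional and has makespan at most $3M/2$. The theorem is the case of
an optimal $B$.

\smallskip\noindent\emph{Proportionality.}
For each $k\in[m]$, the map $j\mapsto k-j\pmod m$ is a pairing. As $k$ varies, the
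partner of any given $j$ runs through every machine once. The average weight of
these $m$ pairings is therefore $\frac1m\sum_{i,j}c_i(B_j)=\mu$, and so
\begin{equation}\label{eq:mean}
\sum_{j\in[m]}u_j=w(\sigma)\le\mu.
\end{equation}
Bundle $B_j$ costs its final owner $u_j$ if it is sent, and $c_j(B_j)\le v_j<u_j$
if it is kept. Hence $A$ is mean-efficient, and $(A,p)$ is proportional by
Lemma~\ref{lem:mean}.

\smallskip\noindent\emph{Makespan.}
Let $j$ be any machine and let $i=\sigma(j)$, possibly with $i=j$. Making $i$ and
$j$ fixed points cannot lower the weight of $\sigma$, so
\begin{equation}\label{eq:pair}
c_i(B_j)+c_j(B_i)\le c_i(B_i)+c_j(B_j).
\end{equation}
Consequently, for every $j$,
\begin{equation}\label{eq:min}
\min\{u_j,v_j\}\le\frac{u_j+v_j}{2}
\le\frac{c_i(B_j)+c_j(B_i)+c_j(B_j)}{2}
\le\frac{c_i(B_i)+2c_j(B_j)}{2}\le\frac{3M}{2}.
\end{equation}
If machine $j$ keeps its bundle, then $A_j\subseteq B_j\cup B_i$, and its load is
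at most $v_j=\min\{u_j,v_j\}$. Otherwise it is idle, or it holds only the bundle
sent by $i$ and has load $c_j(B_i)=u_i=\min\{u_i,v_i\}$. By~\eqref{eq:min}, no load
exceeds $3M/2$.
\end{proof}

\begin{remark}[Running time]\label{rem:time}
The proof applies to any pairing that satisfies \eqref{eq:mean}
and~\eqref{eq:pair}. To find one, take the lightest of the $m$ pairings
$j\mapsto k-j$ and split each pair that violates~\eqref{eq:pair} into two fixed
points, which only lowers the weight. (This corresponds to the anti-diagonal
selection and the swaps of~\cite{FGNP}.) Given $B$, the whole computation takes
$O(mn+m^2)$ arithmetic operations. Lenstra, Shmoys, and Tardos~\cite{LST} compute
an allocation of makespan at most $2\,\opt(c)$ in polynomial time for rational $c$.
Using it as $B$ recovers the polynomial-time proportional $3$-approximation
of~\cite{FGNP}.
\end{remark}

\subsection{The Lower Bound}

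In the instance below, one machine is the fastest for every job, but a single job
that must run there leaves no room for the other costly jobs.

\lowerthm*

\begin{proof}
We may assume $\epsilon\le1/2$. Let all jobs after the first $m$ cost zero on every
machine, and give the first $m$ jobs the following costs:
\[
\begin{array}{l|cc}
 & \text{job }1 & \text{each of jobs }2,\dots,m\\ \hline
\text{machine }1 & 1 & 1/2\\
\text{each of machines }2,\dots,m & 3/2-\epsilon/2 & 1
\end{array}
\]
Giving job $j$ to machine $j$ for each $j\in[m]$ yields makespan $1$, and job $1$
costs at least $1$ everywhere, so $\opt(c)=1$. Compared with the $m\times m$
all-ones matrix, $m-1$ entries are smaller by $1/2$ and $m-1$ entries are larger by
less than $1/2$. The entries thus sum to less than $m^2$, which means $\mu<m$.

An allocation of makespan at most $3/2-\epsilon$ must put job $1$ on machine $1$,
and then it cannot put any of jobs $2,\dots,m$ there. Each of the first $m$ jobs
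therefore costs its machine exactly $1$, and the total cost is $m>\mu$. By
Lemma~\ref{lem:mean}, no payments make such an allocation proportional.
\end{proof}

\section{Conclusion}

Once the machines are paired as cheaply as possible, one comparison per bundle
turns an optimal schedule into a proportional $3/2$-approximation. Two questions
lie beyond this argument. What is the best factor when there are fewer jobs than
machines, a range that Theorem~\ref{thm:lower} does not cover? Can a
polynomial-time proportional mechanism guarantee a factor of $2$, as~\cite{LST}
does without fairness?

\end{document}
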